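# Surrogate upper bound sets for uniformly random bi-objective bi-dimensional knapsack problems: tight exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerqueus, Przybylski and Gandibleux defined the optimal convex surrogate upper bound set of a bi-objective bi-dimensional binary knapsack problem and gave two exact algorithms for it. We determine how far these algorithms can be improved on instances with $n$ items, independent coefficients uniform on $[1,10]$, and random capacities close to half the expected total weight. In expectation and up to polylogarithmic factors, there are $n^3$ critical multipliers and $n^2$ 0M-M1 intervals. The bound set has $n$ edges, and $n^{3/4}$ multipliers are necessary and sufficient to define it. We also give a dichotomic algorithm that is exact on every instance. On the random instances it solves about $n$ single-objective knapsack problems, whereas the 0M-M1 interval algorithm solves at least about $n^3$.

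**Keywords:** multiple objective programming, bi-dimensional binary knapsack problem, surrogate relaxation, bound sets, average-case analysis.

## 1. Introduction

### 1.1. Problem formulation and random model

We consider the problem

$$\max\{z(x)=(c^1x,c^2x):\ w_1x\le\omega_1,\ w_2x\le\omega_2,\ x\in\{0,1\}^n\}.\qquad(2O2DKP)$$

Every binary vector, feasible or not, is called a *solution*, and $W$ is the matrix with rows $w_1,w_2$.

In the *random model*, the $4n$ profits and weights are uniform on the real interval $[1,10]$. The capacities are uniform on $[\bar\omega,\bar\omega+1]$, where $\bar\omega=11n/4$. All these variables are independent. This is a continuous analogue of the generator of Zitzler and Thiele (1999), which supplies the first group of test instances of Cerqueus et al. (2015).

Throughout, $n$ is large. The letters $\alpha$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\ln n$.

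### 1.2. Surrogate bound sets and critical multipliers

For a *direction* $\lambda\in[0,1]$ and a *multiplier* $u\in[0,1]$, put

$$p(\lambda)=\lambda c^1+(1-\lambda)c^2,\quad a(u)=uw_1+(1-u)w_2,\quad \omega(u)=u\omega_1+(1-u)\omega_2 .$$

Let $h(\lambda,u)$ be the optimal value of

$$\max\{p(\lambda)x:\ a(u)x\le\omega(u),\ x\in\{0,1\}^n\}.\qquad (KP(\lambda,u))$$

The surrogate dual value is $D(\lambda)=\min_u h(\lambda,u)$. We write $\langle\lambda,y\rangle=\lambda y_1+(1-\lambda)y_2$.

The *convex surrogate upper bound set* $CSUB(u)$ is the nondominated boundary of the polygon $\{y:\langle\lambda,y\rangle\le h(\lambda,u)\text{ for all }\lambda\}$. Let $\mathcal O$ be the intersection of these polygons over all $u$. Its nondominated boundary is the *optimal convex surrogate upper bound set* (OCSUB). An edge has direction $\lambda$ if its outer normal is $(\lambda,1-\lambda)$. The two unbounded edges are counted.

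The *excess* $e(x,u)=a(u)x-\omega(u)$ is affine in $u$. Its slope is the *imbalance*

$$\delta(x)=(w_1x-\omega_1)-(w_2x-\omega_2).$$

The *stability interval* of $x$ is $\{u\in[0,1]:e(x,u)\le0\}$. If $x$ violates exactly one constraint, this interval is $[0,v(x)]$ or $[v(x),1]$. The multiplier $v(x)$ is then of type 0M or M1 respectively.

We call $v(x)$ *critical* when $x$ gives an extreme point of some CSUB. Add $0$ as a 0M multiplier and $1$ as an M1 multiplier to the sorted list of critical multipliers. A *0M-M1 interval* is bounded by two consecutive members of this list, the first of type 0M and the second of type M1.

We study four quantities:

- $N_{\rm crit}$, the number of critical multipliers;
- $N_{\rm int}$, the number of 0M-M1 intervals;
- $N_{\rm edge}$, the number of edges of $\mathcal O$;
- $N_{\min}$, the least number of multipliers whose polygons have intersection $\mathcal O$.

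### 1.3. Earlier work and contribution

The OCSUB and the two types of multipliers are due to Cerqueus et al. (2015). Their *TotalEnumerative* algorithm computes at least $N_{\rm crit}$ CSUBs. Their *0M-M1 interval* algorithm computes one in every 0M-M1 interval (their Propositions 9 and 10). They compare the two experimentally and suggest accelerating the second by a better initialization. They also show that a direct adaptation of the dichotomic method of Aneja and Nair (1979) fails.

For one objective, the computation of the surrogate dual was studied by Boros (1986), Fréville and Plateau (1993) and Dokka et al. (2021). Parametric knapsack problems can have superpolynomially many breakpoints (Carstensen, 1983; see Nemesch et al., 2025, for a survey). For random data, the bounds on Pareto sets of Röglin and Teng (2009), as improved by Brunsch and Röglin (2015), give $O(n^6)$ for the expectations of our four quantities. We know of no sharper published estimate for them.

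**Theorem 1.** *In the random model,*

$$\mathbb E N_{\rm crit}=\tilde\Theta(n^3),\quad \mathbb E N_{\rm int}=\tilde\Theta(n^2),\quad \mathbb E N_{\rm edge}=\tilde\Theta(n),\quad \mathbb E N_{\min}=\tilde\Theta(n^{3/4}).$$

A *call* is the exact solution of one problem $KP(\lambda,u)$. It certifies the inequality $\langle\lambda,y\rangle\le h(\lambda,u)$.

**Theorem 2.** *Algorithm 1 computes the OCSUB of every instance. In the random model, the following bounds hold for the expected number of calls.*

1. *Algorithm 1 makes $\tilde O(n)$ calls. Any method that certifies each edge of $\mathcal O$ by a call makes $\tilde\Omega(n)$.*
2. *Any method that obtains $\mathcal O$ by intersecting complete CSUBs, each computed separately with at least one call per edge, makes $\tilde\Omega(n^{7/4})$ calls. With CSUBs computed in this way, the 0M-M1 interval algorithm makes $\tilde\Omega(n^3)$ calls and TotalEnumerative makes $\tilde\Omega(n^4)$.*

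The proofs start from two classical ideas: the small integrality gap of a random knapsack problem (Lueker, 1982), and the resulting small core (Goldberg and Marchetti-Spaccamela, 1984). Counting Pareto optima inside the core goes back to Beier and Vöcking (2004). The additional work here is to control the positions of the multipliers relative to one another.

Section 2 describes the bound sets of a typical instance, and Section 3 develops the counting tools. Sections 4 and 5 treat the two existing algorithms. Section 6 proves the exponent $3/4$, and Section 7 presents the new algorithm.

## 2. Structure of the bound sets

### 2.1. Edges and their multipliers

Let $U(\lambda)=\{u:h(\lambda,u)=D(\lambda)\}$. If the stability intervals of a set $P$ of solutions cover $[0,1]$, define $h_P,D_P,\mathcal O_P$ as above using only the solutions in $P$.

**Lemma 1.** *The following hold for every instance.*

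*(i) An edge of $\mathcal O_P$ with direction $\lambda$ lies on the line $\langle\lambda,y\rangle=D_P(\lambda)$. There are at most $2|P|$ edges.*

*(ii) A finite set of multipliers defines $\mathcal O$ if and only if it meets $U(\lambda)$ for every edge direction $\lambda$ of $\mathcal O$.*

*(iii) $U(\lambda)$ is a relatively open interval of $[0,1]$. At an endpoint $v\notin U(\lambda)$, every optimum of $KP(\lambda,v)$ has zero excess. Its imbalance is positive at a left endpoint and negative at a right endpoint.*

*Proof.* There are finitely many distinct polygons, so an edge of their intersection lies on an edge of one of them. Its line is therefore $\langle\lambda,y\rangle=h_P(\lambda,u)$ for some $u$. This $u$ minimizes $h_P(\lambda,\cdot)$, since otherwise the edge would be cut off. The line contains a point of $z(P)$, and at most two edge lines of a convex polygon pass through a given point. This proves (i). The same argument applied to a subfamily gives necessity in (ii), and sufficiency follows from (i).

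For (iii), $U(\lambda)$ is the set on which all solutions of value greater than $D(\lambda)$ have positive excess. An optimum at $v$ is such a solution, and its excess at $v$ is nonpositive. □

In the random model we discard the following events of probability zero:

- two solutions tie in one of finitely many prescribed directions, including $0$ and $1$;
- three points $z(x)$ are collinear;
- some imbalance vanishes;
- $\omega$ is collinear with the weight vectors of two distinct solutions.

The solutions giving extreme points of CSUBs then form the set $\mathcal A$ of optima of the problems $KP(\lambda,u)$. Distinct solutions have distinct multipliers $v(x)$.

### 2.2. Regular instances

Let $\mathcal D=[0,1]^2\times[1/2,2]$, with the maximum norm. For $\theta=(\lambda,u,\mu)\in\mathcal D$, define the *reduced profits* $r(\theta)=p(\lambda)-\mu a(u)$. Let $x^\theta$ select the items with $r_j(\theta)>0$. The *loss* of $x\in[0,1]^n$ is

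$$\ell_\theta(x)=\sum_j|r_j(\theta)|\,|x_j-x_j^\theta|.$$

Put $q=c^1-c^2$ and $d=w_1-w_2$. The next lemma concerns one random item, whose index is omitted. Lemmas 2 and 3 are proved in Appendix A.

**Lemma 2.** *Let $\theta,\theta'\in\mathcal D$ and $\Delta=\|\theta-\theta'\|$.*

*(i) Given the weights, $r(\theta)$ has density at most $1$. Given $(q,w_1,w_2)\in R:=[1/8,1/4]\times[3,4]^2$, it has density at least $\alpha$ on $[-1/4,1/4]$.*

*(ii) We have $|r(\theta)-r(\theta')|\le C\Delta$. After possibly exchanging $\theta$ and $\theta'$, the event $\{r(\theta)\ge\alpha\Delta,\ r(\theta')\le-\alpha\Delta\}$ has probability at least $\alpha\Delta$.*

*(iii) The function $A(\theta)=\mathbb E[a(u)\mathbf 1_{r(\theta)>0}]$ is Lipschitz and decreases in $\mu$ at rate at least $\alpha$. It exceeds $11/4+\alpha$ at $\mu=1/2$ and is at most $5/2$ at $\mu=2$. There is a constant $\kappa\in(0,1/4)$ such that, within $\mathcal D$,*

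$$A(\lambda+t,u,\mu+t/160)\le A(\lambda,u,\mu)-\alpha t\quad\text{if }\ \tfrac12-\kappa\le\lambda\le\lambda+t\le\tfrac12+\kappa .$$

*(iv) $\mathbb E[d\,\mathbf 1_{r(\theta)>0}]=(\frac12-u)\beta(\theta)$, where $\alpha\le\beta\le C$ and $\beta$ is Lipschitz for $\lambda\in[1/4,3/4]$. Both $A$ and $\beta$ are invariant under $\lambda\mapsto1-\lambda$.*

We fix the scales

$$L=\lceil\ln^2n\rceil,\qquad\gamma=L^{10}/n,\qquad k=L^{11}.$$

An event is *negligible* if its probability is $O(e^{-\alpha L})$.

**Definition 1.** An instance is *regular* if its items satisfy the following conditions, where $C_0$ is a sufficiently large constant.

(R1) If $S\subset\mathbb R^4$ is an intersection of at most three open or closed half-spaces, the number of items in $S$ differs from $n\Pr(S)$ by at most $C_0(\sqrt{n\Pr(S)L}+L)$.

(R2) For all $\theta\in\mathcal D$ and $|t|\le L^2$, some solution $x$ satisfies $|a(u)(x-x^\theta)-t|\le L^5/n$ and $\ell_\theta(x)\le L^9/n$.

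Divide $[1,10]$ into $n$ equal intervals. A *cell* specifies one such interval for each of the $4n$ coefficients. It is regular if all its instances are regular.

**Lemma 3.** *The event that the cell of the random instance is not regular is negligible.*

On a regular instance, $O(nt+L)$ items have $|r_j(\theta)|\le t$, and $x^\theta,x^{\theta'}$ differ in $O(n\Delta+L)$ items. Write a weight as the integral of the indicators of its upper level sets. Then (R1) gives, for $f=d$ and for any $f=a(u)$,

$$fx^\theta=n\,\mathbb E[f\mathbf 1_{r(\theta)>0}]+O(\sqrt{nL}),\tag{1}$$

$$f(x^\theta-x^{\theta'})=n\,\mathbb E[f(\mathbf 1_{r(\theta)>0}-\mathbf 1_{r(\theta')>0})]+O(\sqrt{n\Delta L}+L).\tag{2}$$

If $\Delta\ge L^2/n$, at least $\alpha n\Delta$ items lie in the event of Lemma 2(ii). Each contributes at least $\alpha\Delta$ to the sum of the two losses, so

$$\ell_\theta(x)+\ell_{\theta'}(x)\ge\alpha n\Delta^2\quad\text{for all }x\in[0,1]^n.\tag{3}$$

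### 2.3. Cores and edge directions

In this subsection the instance is regular, and $\omega$ is any vector in $[\bar\omega,\bar\omega+2]^2$. Put $H_\theta=\mu\,\omega(u)+r(\theta)x^\theta$. For all $x\in[0,1]^n$,

$$p(\lambda)x=H_\theta-\ell_\theta(x)+\mu\,e(x,u).\tag{4}$$

Call $\theta$ *balanced* if $|a(u)x^\theta-\bar\omega|\le L^2/2$.

**Lemma 4.** *If $\theta$ is balanced, then $H_\theta-\gamma\le h(\lambda,u)\le H_\theta$. Every optimum $x$ of $KP(\lambda,u)$ satisfies $\ell_\theta(x)\le\gamma$ and $-2\gamma\le e(x,u)\le0$.*

*Proof.* Apply (R2) with $t=\omega(u)-a(u)x^\theta-L^5/n$. The resulting solution has excess in $[-2L^5/n,0]$ and loss at most $L^9/n$. All the claims now follow from (4). □

A *grid point* is a point $\theta=(\lambda_\theta,u_\theta,\mu_\theta)\in\mathcal D$ with coordinates in $\mathbb Z/n$. Its *core* is $K_\theta=\{j:|r_j(\theta)|\le2\gamma\}$. Let $F_\theta\subset\{0,1\}^{K_\theta}$ be the Pareto set for four criteria: maximizing $p(\lambda_\theta\pm\gamma)$ and minimizing $a(u_\theta\pm\gamma)$. It depends only on the core items.

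The grid point $\theta$ is an *anchor* of $(\lambda,u)$ if $(\lambda_\theta,u_\theta)$ is within $1/n$ of $(\lambda,u)$ and $|a(u_\theta)x^\theta-\bar\omega|\le L^2/4$.

**Lemma 5.** *Every $(\lambda,u)$ has an anchor $\theta$. It satisfies $|K_\theta|\le k$ and $A(\theta)=11/4+O(\sqrt{L/n})$, and all points of $\mathcal D$ within $3/n$ of $\theta$ are balanced.*

*Let $x$ be optimal at a pair $(\lambda',u')$ within $3/n$ of $(\lambda_\theta,u_\theta)$. Then $x$ agrees with $x^\theta$ outside $K_\theta$, its restriction to $K_\theta$ belongs to $F_\theta$, and*

$$\delta(x)=d\,x^\theta+O(k)=n(\tfrac12-u_\theta)\beta(\theta)+O(\sqrt{nL}).\tag{5}$$

*Proof.* As $\mu$ runs through the grid, $a(u_\theta)x^\theta$ passes from above $\bar\omega$ to below it, by (1) and Lemma 2(iii). It does so in steps of size $O(L)$, so an anchor exists. The other claims about $\theta$ follow from (R1) and (1).

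Apply Lemma 4 at $(\lambda',u',\mu_\theta)$. Outside $K_\theta$, the reduced profits keep their signs and exceed $\gamma$ in absolute value, so $x$ agrees with $x^\theta$ there. A vector dominating the restriction of $x$ would give a better feasible solution of $KP(\lambda',u')$. Finally, (5) follows from (1) and Lemma 2(iv). □

**Proposition 1.** *Consecutive edge directions of any CSUB, and of $\mathcal O$, differ by at most $L^6/n$. In particular, each of these polygons has $\tilde\Omega(n)$ edges.*

*Proof.* Let $\lambda,\lambda'$ be consecutive edge directions. By (3), it suffices to find points $\theta,\theta'$ with these first coordinates and a vector whose two losses sum to at most $2\gamma$. For a CSUB, Lemma 4 shows that the solution at the common vertex is such a vector.

For $\mathcal O$, let $y$ be the common vertex. Choose $u\in U(\lambda)$, $u'\in U(\lambda')$ and balanced points $\theta,\theta'$ over $(\lambda,u),(\lambda',u')$. Let $\bar x$ solve the linear relaxation with both constraints in the direction $\bar\lambda=(\lambda+\lambda')/2$. Linear programming duality gives $D(\bar\lambda)\le p(\bar\lambda)\bar x$. By Lemma 1(i) and (4),

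$$h(\lambda,u)+h(\lambda',u')=2\langle\bar\lambda,y\rangle\le p(\lambda)\bar x+p(\lambda')\bar x\le H_\theta+H_{\theta'}-\ell_\theta(\bar x)-\ell_{\theta'}(\bar x).$$

By Lemma 4, the two losses of $\bar x$ sum to at most $2\gamma$. □

## 3. Counting supported solutions

### 3.1. Inside the core

We use the following case of Theorem 4 of Brunsch and Röglin (2015).

> **(BR)** Let $S\subset\{0,1\}^m$ be fixed. Consider four linear objectives whose coefficients are independent and uniform on subintervals of $[-1,1]$ of length at least $1/2$. For every fixed integer $s$, the $s$-th moment of the number of Pareto optima in $S$ is $O(m^{8s})$.

Let $\Pi$ be the Pareto set for maximizing both profits and minimizing both weights. It contains $\mathcal A$, and $|\Pi|$ has polynomially bounded moments by (BR). Our four quantities are $O(|\mathcal A|)$, by Lemma 1 with $P=\mathcal A$. By the Cauchy–Schwarz inequality, negligible events contribute $o(1)$ to their expectations. *In upper bounds we therefore count only on regular instances.*

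**Definition 2.** A *crossing* of a grid point $\theta$ is a pair $\{\xi,\xi'\}\subset F_\theta$ such that $d\,\xi\ne d\,\xi'$ and $a(u)\xi=a(u)\xi'$ for some $u\in[0,1]$ within $1/n$ of $u_\theta$. This $u$ is unique and is called the *position* of the crossing. By convention there are no crossings if $|K_\theta|>k$. The number of crossings of $\theta$ is $X_\theta$.

**Lemma 6.** *For every fixed integer $s$, we have $\mathbb E[|F_\theta|^s+X_\theta^s]=\tilde O(n^s)$, uniformly in $\theta$. The same bound holds conditionally on any value of one specified item.*

*Proof.* Condition on the set $K_\theta$, of size $m\ge1$. Its items are independent and uniform on the part $S$ of $[1,10]^4$ where $|r(\theta)|\le2\gamma$. By Lemma 2(i), $\Pr(S)=\Theta(\gamma)$. Use the linear coordinates

$$g=\big(p(\lambda_\theta+\gamma),\,p(\lambda_\theta-\gamma),\,a(u_\theta+\gamma),\,a(u_\theta-\gamma)\big),$$

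and tile this space by cubes of side $\gamma/m$. On a tile, the original coordinates vary by $O(1/m)$ and $r(\theta)$ varies by $O(\gamma/m)$.

Call a core item *exceptional* if its tile is not contained in $S$. Such an item is within $O(1/m)$ of a facet of $[1,10]^4$, or satisfies $2\gamma-|r(\theta)|=O(\gamma/m)$. At least two coefficients of the linear form $r(\theta)$ have absolute value at least $1/4$, so $r(\theta)$ has bounded density given any one coordinate. A core item is therefore exceptional with probability $O(1/m)$. If $b$ items are exceptional, all fixed moments of $2^b$ are bounded. This remains true if the specified item is also declared exceptional whenever it is in the core.

Condition on all tiles and on the data of the exceptional items. Every other item has $g_j=(\gamma/m)(t_j+y_j)$, where $t_j\in\mathbb Z^4$ is fixed and the $y_j$ are independent and uniform on $[0,1]^4$. Classify the vectors $\xi$ by their exceptional coordinates and by the sum $\sum\xi_jt_j$ over the other items.

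The third coordinate of this sum takes $O(m^2/\gamma)$ values. It determines each other coordinate up to $O(m^2)$, because core items satisfy $g_4=g_3+O(\gamma)$ and $g_1,g_2=\mu_\theta g_3+O(\gamma)$. There are thus $O(2^bm^8/\gamma)$ classes. For the two members of a crossing, the third coordinates differ by $O(m^2)$. Only $O(4^bm^{16}/\gamma)$ pairs of classes can therefore contain a crossing.

Within a class, comparisons depend only on the $y_j$. By (BR), the number of members of $F_\theta$ in one class has moments polynomial in $m$. The Minkowski and Cauchy–Schwarz inequalities bound the conditional $s$-norms of $|F_\theta|$ and $X_\theta$ by $O(4^bm^C/\gamma)$. Finally, $m$ has polylogarithmic moments. □

### 3.2. Outside the core

Let $V_\theta\in\mathbb R^2$ be the total weight of the items with $r_j(\theta)>2\gamma$. For grid points $\theta,\theta'$, let $\mathcal G$ record $\omega$, both cores with their data, and the signs of $r_j(\theta),r_j(\theta')$ for all other items.

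**Lemma 7.** *Let $B,B'$ be planar sets determined by $\mathcal G$, with areas $|B|,|B'|$. If $\theta'=\theta$, then*

$$\Pr(\text{regular},\ V_\theta\in B\mid\mathcal G)\le C|B|/n.$$

*If $\Delta=\|\theta-\theta'\|\ge L\gamma$, then*

$$\Pr(\text{regular},\ V_\theta\in B,\ V_{\theta'}\in B'\mid\mathcal G)\le C|B||B'|/(n^2\Delta).$$

*Proof.* A sum of $m$ independent planar vectors with densities at most $M$ has density $O(M/m)$ (Bobkov and Chistyakov, 2014, Theorem 1). Given $\mathcal G$, the items outside both cores are independent.

The sign class $(+,+)$ contains all items with profits at least $9$ and weights at most $4$. It has probability at least $\alpha$, so its weight vectors have bounded density. On a regular instance it has at least $\alpha n$ members. The class sizes are determined by $\mathcal G$, and the first bound follows.

For the second bound, Lemma 2(ii) shows that one mixed class, say $(+,-)$, has probability at least $\alpha\Delta$. Given the weights, its probability is $O(\Delta)$. Its weight vectors therefore also have bounded density, and on a regular instance it has at least $\alpha n\Delta$ members. Condition on the remaining classes. Up to a translation, $(V_\theta,V_{\theta'})=(S_1+S_2,S_1)$, where $S_1,S_2$ are independent with densities $O(1/n)$ and $O(1/(n\Delta))$. □

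For a fixed core vector extended by $x^\theta$, the map $V_\theta\mapsto(e(x,u),\delta(x))$ preserves area. We use these coordinates when applying Lemma 7.

Let $\mathcal T(b)$ be the deterministic set of grid points with $|A(\theta)-11/4|\le L/\sqrt n$ and $|u_\theta-1/2|\le L(b+\sqrt n)/n$. By Lemma 2(iii), the first condition leaves $\tilde O(\sqrt n)$ values of $\mu_\theta$ for each $(\lambda_\theta,u_\theta)$. Hence

$$|\mathcal T(b)|=\tilde O\big(n^{3/2}(b+\sqrt n)\big).$$

We write $\mathcal T=\mathcal T(\sqrt n)$, so that $|\mathcal T|=\tilde O(n^2)$.

**Proposition 2.** *For $1\le b\le10n$, the expected number of $x\in\mathcal A$ with $|\delta(x)|\le b$ is $\tilde O(nb^2)$.*

*Proof.* By Lemma 5, such a solution is determined by an anchor $\theta\in\mathcal T(b)$ and a member of $F_\theta$. It satisfies $|e(x,u_\theta)|\le2\gamma+b/n$. By (5), its imbalance lies in a deterministic interval of length $\tilde O(\min(b,\sqrt n))$. Thus $V_\theta$ lies in a set of area $\tilde O(b\min(b,\sqrt n)/n)$. Lemmas 6 and 7 bound the expectation by

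$$\tilde O\Big(n^{3/2}(b+\sqrt n)\cdot n\cdot\frac{b\min(b,\sqrt n)}{n^2}\Big)=\tilde O(nb^2).\qquad\square$$

## 4. TotalEnumerative algorithm

**Proposition 3.** $\mathbb EN_{\rm crit}=\tilde\Theta(n^3)$.

*Proof.* The upper bound is Proposition 2 with $b=10n$.

Consider a regular instance and $u\le1/4$. By (5), every extreme solution of $CSUB(u)$ has imbalance at least $\alpha n$. By Lemma 4, it has a 0M multiplier in $[u,u+C\gamma/n]$. Proposition 1 gives $\tilde\Omega(n)$ such solutions, and their multipliers are distinct. Let $u$ run through the multiples of $L\gamma/n$ in $[0,1/4]$. The resulting $\tilde\Omega(n^2)$ intervals are disjoint. □

## 5. 0M-M1 interval algorithm

### 5.1. Solutions with very small slack

To produce many 0M-M1 intervals, we need critical multipliers very close to prescribed values. The *slack* of $x$ at $u$ is $-e(x,u)$. Put $\sigma=L^{51}/n^2$.

**Lemma 8.** *Fix the capacities, a regular cell, a multiplier $u$, and an interval $\Lambda\subset[\frac12-\kappa,\frac12+\kappa]$ of length $L^{-5}$. Conditionally on the cell, except with negligible probability, some $KP(\lambda,u)$ with $\lambda\in\Lambda$ has an optimum with slack at most $\sigma$.*

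*Proof.* Put $t=L^{23}/n$. Choose $M\ge n/L^{28}$ directions $\lambda_1<\dots<\lambda_M$ in $\Lambda$ with spacing $t$. Let $\theta_i=(\lambda_i,u,\mu_i)$, where $\mu_i$ comes from an anchor of $(\lambda_i,u)$ for the central instance of the cell. Within the cell, $a(u)x^{\theta_i}$ varies by $O(L)$. So $\theta_i$ is balanced throughout the cell.

We have $\mu_{i+1}-\mu_i\le t/160$. Otherwise, monotonicity in $\mu$, Lemma 2(iii) and (2) would give $a(u)x^{\theta_{i+1}}\le a(u)x^{\theta_i}-\alpha L^{23}$, contradicting balance. Every item with $q_j\ge1/8$ therefore satisfies

$$r_j(\theta_{i+1})-r_j(\theta_i)\ge t/8-10t/160=t/16 .$$

By Lemma 2(i) and (R1), the central instance has at least $\alpha L^{23}$ items with $q_j\ge1/8$ and $t/48\le r_j(\theta_i)\le t/24$. Choose a group $G_i$ of $L^{22}$ of them. They satisfy $r_j(\theta_l)\le-t/48$ for $l<i$, so the groups are disjoint. By Lemma 4, throughout the cell, the optimum at $\lambda_i$ contains $G_i$ and avoids every later group.

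Condition on all data except the weights in the groups. Almost surely the profits admit no ties in the directions $\lambda_i$. Reveal the weights of the groups in order. The slack at $\lambda_i$ is determined once $G_i$ is revealed.

Just before that step, consider the knapsack problem in direction $\lambda_i$ on the items outside $G_i\cup\dots\cup G_M$. Its data are known. The slack at $\lambda_i$ equals its optimal slack at capacity $\omega(u)-Y$, where $Y=\sum_{j\in G_i}a_j(u)$.

The capacity axis of this smaller problem splits into intervals with constant optimum. On each, the slack starts at $0$ and grows with slope $1$. On the window of capacities with $|Y-\mathbb EY|\le3\gamma$, the slack is always at most $2\gamma$, because the whole cell is regular. The intervals contained in the window thus have length at most $2\gamma$ each, and total length at least $2\gamma$. So the slack is at most $\sigma$ on a subset of the window of measure at least $\sigma$.

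The variable $Y$ is a sum of independent uniform variables. Its density is symmetric and unimodal, and its support has length $9L^{22}/n$. Its standard deviation is $\Theta(L\gamma)$, so the central limit theorem gives $\Pr(|Y-\mathbb EY|\le3\gamma)\le1/2$. Its density on the window is therefore at least $n/(18L^{22})$.

Each step succeeds with conditional probability at least $\sigma n/(18L^{22})$. All $M$ steps fail with probability at most $e^{-L/18}$. □

### 5.2. Number of 0M-M1 intervals

**Proposition 4.** $\mathbb EN_{\rm int}=\tilde\Theta(n^2)$.

*Proof. Upper bound.* Suppose that $x$ is optimal at $(\lambda,u)$ and $|\delta(x)|>L\sqrt n$. By (5), $\frac12-u$ has the sign of $\delta(x)$ and absolute value at least $\alpha L/\sqrt n$. The multiplier $v(x)$, if it exists, is within $2\gamma/|\delta(x)|$ of $u$. It is thus a 0M multiplier below $1/2$ or an M1 multiplier above $1/2$.

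Hence every 0M-M1 interval not containing $1/2$ has an endpoint given by a solution with $|\delta(x)|\le L\sqrt n$. Proposition 2 bounds their expected number by $\tilde O(n^2)$.

*Lower bound.* Let $\lambda_\pm=(1\pm\kappa)/2$. By Lemma 2, there is $\mu_0$ such that both points $\theta_\pm=(\lambda_\pm,\frac12,\mu_0)$ satisfy $A(\theta_\pm)=11/4$. They have the same value $\beta_0$ of $\beta$.

Let $T_\pm$ be the value of $d\,x^{\theta_\pm}$ at the centre of the cell. On a regular cell, it is within $O(L)$ of the value at any other instance of the cell, and it is $O(\sqrt{nL})$. For the random instance, $d\,(x^{\theta_+}-x^{\theta_-})$ is a sum of $n$ independent copies of a fixed, centred, nondegenerate bounded variable. By the central limit theorem, with probability $1-o(1)$ the cell is regular and $|T_+-T_-|\ge\sqrt n/L$. Fix such a cell and the capacities.

Let $x$ be optimal at $(\lambda,u)$, where $|\lambda-\lambda_\pm|\le L^{-5}$ and $|u-\frac12|\le L/\sqrt n$. By Lemmas 2(iii) and 5, the anchor is within $O(L^{-5})$ of $\theta_\pm$. Then (2), Lemma 2(iv) and the first equality of (5) give

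$$\delta(x)=T_\pm+n(\tfrac12-u)\beta_0+O(\sqrt n/L^2).$$

Let $I$ be the interval of length $1/(L^2\sqrt n)$ centred at $\frac12+(T_++T_-)/(2n\beta_0)$. For $u\in I$, the imbalance is at least $\sqrt n/(3L)$ on one of the two ranges of directions. It is at most $-\sqrt n/(3L)$ on the other.

Put $\sigma'=3L\sigma/\sqrt n$. Apply Lemma 8 to both ranges, at points of $I$ spaced $3\sigma'$ apart. Except with negligible probability, each of these $\tilde\Omega(n^2)$ points has both a 0M and an M1 critical multiplier within distance $\sigma'$.

Between a 0M multiplier and any larger M1 multiplier there is a 0M-M1 interval: take the first larger M1 multiplier and its predecessor. Pairing off consecutive points gives $\tilde\Omega(n^2)$ distinct intervals. □

## 6. The minimum number of multipliers

By Lemma 1, $N_{\min}$ is the least number of points meeting the interval $U(\lambda)$ of every edge. The exponent $3/4$ comes from a balance between two kinds of intervals. A grid with about $n^{-1/2}/\eta$ points meets all those longer than $\eta$, and about $n^2\eta$ shorter ones remain. We therefore set

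$$\eta=n^{-5/4}.$$

### 6.1. Upper bound

Extend the two members of a crossing of $\theta$ by $x^\theta$ outside the core, obtaining solutions $x,x'$. Let $u$ be the position. The crossing is *$t$-active* if

$$\delta(x)\delta(x')<0\quad\text{and}\quad0\le e(x,u)=e(x',u)\le t.$$

It is *$\rho$-flat* if $\min(|\delta(x)|,|\delta(x')|)\le\rho$.

Since $|\delta(x)-\delta(x')|\le9k$, being $t$-active confines $V_\theta$ to a set of area at most $9kt$. If the crossing is also $\rho$-flat, the area is at most $2\rho t$. Sum over $\theta\in\mathcal T$ and count only on regular instances. Lemmas 6 and 7 give, uniformly in $t$ and $\rho$,

$$\mathbb E\#\{t\text{-active}\}=\tilde O(n^2t),\qquad\mathbb E\#\{t\text{-active and }\rho\text{-flat}\}=\tilde O(n^2t\rho).\tag{6}$$

**Proposition 5.** $\mathbb EN_{\min}=\tilde O(n^{3/4})$.

*Proof.* Select the following multipliers:

- $0$ and $1$;
- the multiples of $\eta/2$ within $L/\sqrt n$ of $1/2$;
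- the positions of all $9k\eta$-active crossings of points of $\mathcal T$.

By (6), their expected number is $\tilde O(n^{3/4})$. We show that, on a regular instance, they meet every $U(\lambda)$.

We may assume that $U(\lambda)=(v^0,v^1)$ contains neither $0$ nor $1$. Let $x^0,x^1$ be optima at its endpoints. Lemma 1(iii) gives $\delta(x^0)>0>\delta(x^1)$. By (5),

$$v^0\le\tfrac12+C\sqrt{L/n},\qquad v^1\ge\tfrac12-C\sqrt{L/n}.$$

If $v^1-v^0>\eta$, the interval therefore contains a selected multiple of $\eta/2$.

Otherwise, the excesses of $x^0,x^1$ are equal and positive at some $u\in U(\lambda)$. By Lemma 5, their restrictions form a crossing of an anchor $\theta$ of $(\lambda,u)$. Both imbalances are at most $9k$ in absolute value. So $\theta\in\mathcal T$ and the crossing is $9k\eta$-active, which means that $u$ was selected. □

### 6.2. Lower bound

**Proposition 6.** $\mathbb EN_{\min}=\tilde\Omega(n^{3/4})$.

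*Proof.* We first find many edges with short intervals, and then show that few of these intervals overlap. Choose $\Omega(n/L^6)$ disjoint intervals of directions of length $2L^6/n$, called *blocks*. By Proposition 1, on a regular instance each block contains an edge direction.

*Step 1: edges about to disappear.* Fix regular items and replace $\omega$ by $\omega+(t,t)$. The *lifetime* of a direction $\lambda$ is the least $t>0$ at which $D(\lambda)$ exceeds its initial value. It equals

$$t^*=\max_{u\in[0,1]}g(u),\qquad g(u)=\min\{e(x,u):p(\lambda)x>D(\lambda)\},$$

where $e$ and $D$ refer to the initial capacities.

Each $H_\theta$ increases by at least $t/2$, so Lemma 4 gives $t^*\le3\gamma$. An edge direction remains one during its lifetime, because the polygon grows while staying in the same supporting half-plane.

Fix a block, and move upwards along a line of slope $1$ in the square of capacities. Choose an edge direction in the block, keep it until its lifetime expires, choose another, and continue. There are finitely many stages, since there are finitely many polygons. A stage lasts at most $3\gamma$. So the remaining lifetime is at most $\eta$ during a fraction at least $\eta/(3\gamma)$ of every complete stage.

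Integrate over the lines. With probability at least $\alpha\eta/\gamma$ over $\omega$, the block contains an edge direction with lifetime at most $\eta$. The expected number of such blocks is thus $\tilde\Omega(n^2\eta)$.

*Step 2: short intervals.* Let $\lambda$ have lifetime $t^*\le\eta$. The concave function $g$ has no zero slope, so it has a unique maximizer $u^*$. For $0\le t<t^*$, the interval $U(\lambda)$ of the shifted problem is $\{g>t\}$. It shrinks to $u^*$ as $t\uparrow t^*$.

If $u^*=0$, Lemma 1(iii) would give optima with negative imbalance at multipliers tending to $0$, contradicting (5). Likewise $u^*\ne1$. Along some sequence $t\uparrow t^*$, the same two solutions $x^0,x^1$ are therefore optimal at the two endpoints. They satisfy

$$\delta(x^0)>0>\delta(x^1),\qquad e(x^0,u^*)=e(x^1,u^*)=t^*.$$

By Lemma 5, they give an $\eta$-active crossing of an anchor $\theta$ of $(\lambda,u^*)$. Both imbalances are $O(k)$, so

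$$\theta\in\mathcal T,\qquad Wx^\theta=\omega+O(k).\tag{7}$$

Both solutions have value greater than $D(\lambda)$, so both are infeasible on $U(\lambda)$. If the crossing is not $\rho$-flat, it follows that

$$U(\lambda)\subset J:=[u^*-\eta/\rho,\ u^*+\eta/\rho].$$

Call a block *good* if the instance is regular and the block contains such an edge direction with a crossing that is not $\rho$-flat. Choose one crossing, with its interval $J$, for each good block. Let $S$ be the number of good blocks.

A crossing serves at most two blocks. Take $\rho=L^{-C}$ with $C$ large enough. Step 1 and the second bound in (6) then give

$$\mathbb ES=\tilde\Omega(n^2\eta)=\tilde\Omega(n^{3/4}).\tag{8}$$

*Step 3: possible pairs of anchors.* Let $Z$ count the ordered pairs of good blocks whose intervals $J$ meet, including each block paired with itself. For such a pair, let $\theta,\theta'$ be the anchors, $m=n|\lambda_\theta-\lambda_{\theta'}|$ and $\Delta=\|\theta-\theta'\|$. The pairs with $m\le L^{12}$ contribute $\tilde O(S)$. Assume from now on that $m>L^{12}$.

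Put $\pi=\mu_\theta(u_\theta,1-u_\theta)$ and define $\pi'$ likewise. By (3) and (7),

$$\begin{aligned}\alpha n\Delta^2&\le(r(\theta)-r(\theta'))(x^\theta-x^{\theta'})\\&=(\lambda_\theta-\lambda_{\theta'})\,q\,(x^\theta-x^{\theta'})-(\pi-\pi')W(x^\theta-x^{\theta'})\le Cm\Delta+Ck\Delta .\end{aligned}$$

Hence $\Delta=O(m/n)$. Also $|u_\theta-u_{\theta'}|=O(1/n)$, since the intervals meet. For given $m$, the pair $(\theta,\theta')$ therefore belongs to a deterministic subset of $\mathcal T^2$ of size

$$\tilde O\big(n^2\min(m,\sqrt n)\big).\tag{9}$$

*Step 4: crossings with nearby positions.* Fix a pair $(\theta,\theta')$ in this subset. Let $Q$ count the pairs of crossings, one of $\theta$ and one of $\theta'$, whose positions differ by at most $2\eta/\rho$. They need not be active. We claim that

$$\mathbb EQ=\tilde O(n^2/m+n^3\eta).\tag{10}$$

First consider the event that the cores intersect. The map $(c^1_j,c^2_j)\mapsto(p_j(\lambda_\theta),p_j(\lambda_{\theta'}))$ has determinant $\pm m/n$. So item $j$ belongs to both cores with probability $O(\gamma^2n/m)$. Given that item, $\mathbb E[X_\theta X_{\theta'}]=\tilde O(n^2)$ by Lemma 6. Summing over $j$ gives the first term of (10).

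Now suppose that the cores are disjoint. Let $\{\xi,\xi'\}$ be the crossing of $\theta$, labelled so that $\xi_j=1$ and $\xi'_j=0$ for some $j$. Delete item $j$ from the instance, and mark the resulting objects by a superscript $-j$. The crossing of $\theta'$ and its position $u'$ are unaffected. The restrictions $\bar\xi,\bar\xi'$ belong to $F_\theta^{-j}$, since a vector dominating one of them could be extended by the same $j$-th coordinate. Moreover,

$$|r_j(\theta)|\le2\gamma,\qquad|a_j(u')+a(u')(\bar\xi-\bar\xi')|\le18k\eta/\rho .$$

Fix the other items, the two restrictions and the crossing of $\theta'$. The variable $a_j(u')$ has bounded density, and so does $r_j(\theta)$ given the weights. The two conditions thus hold with probability $O(\gamma k\eta/\rho)$. By Lemma 6 and the Cauchy–Schwarz inequality, the contribution to $\mathbb EQ$ is at most

$$\sum_jO(\gamma k\eta/\rho)\ \mathbb E\big[|F^{-j}_\theta|^2X^{-j}_{\theta'}\big]=\tilde O(n^3\eta).$$

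This proves (10).

*Step 5: conclusion.* The crossings are determined by $\mathcal G$. By Lemma 7, the conditional probability that the instance is regular and two given crossings are both $\eta$-active is $\tilde O(\eta^2/(nm))$. With (9) and (10), this yields

$$\begin{aligned}\mathbb EZ&\le\tilde O(\mathbb ES)+\tilde O\Big(\sum_{m=1}^n n^2\min(m,\sqrt n)\,\frac{\eta^2}{nm}\Big(\frac{n^2}m+n^3\eta\Big)\Big)\\&=\tilde O\big(\mathbb ES+n^3\eta^2+n^{9/2}\eta^3\big)=\tilde O(\mathbb ES+n^{3/4}).\end{aligned}$$

By Turán's theorem, at least $S^2/Z$ of the intervals $J$ are pairwise disjoint, where $0/0$ is read as $0$. Each needs its own multiplier. The Cauchy–Schwarz inequality and (8) give

$$\mathbb EN_{\min}\ge\mathbb E[S^2/Z]\ge(\mathbb ES)^2/\mathbb EZ=\tilde\Omega(n^{3/4}).\qquad\square$$

## 7. A dichotomic algorithm

### 7.1. Description and correctness

The attempt in Section 2.2 of Cerqueus et al. (2015) keeps one solution from each surrogate dual problem, and the image of that solution may lie outside $\mathcal O$. We keep instead a pair of solutions whose stability intervals cover $[0,1]$. The collected solutions define an inner approximation $\mathcal O_P$, whose edges supply the next directions. The procedure `Dual` is a bisection on the multiplier, in the spirit of Fréville and Plateau (1993).

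**Algorithm 1:** Dichotomic computation of the OCSUB

```
procedure Dual(λ)
 1  u0 ← 0; u1 ← 1
 2  x0 ← optimum of KP(λ,0); x1 ← optimum of KP(λ,1)
 3  if x0 or x1 satisfies both constraints then return it alone
 4  while u1 − u0 > 1/n, or the stability intervals
          of x0 and x1 do not cover [0,1] do
 5      u ← (u0 + u1)/2; x ← optimum of KP(λ,u)
 6      if δ(x) ≥ 0 then (u0,x0) ← (u,x) else (u1,x1) ← (u,x)
 7  return {x0, x1}

main
 8  P ← Dual(0); done ← {0}
 9  while O_P has an edge whose direction λ is not in done do
10      P ← P ∪ Dual(λ); done ← done ∪ {λ}
11  return O_P
```

**Proposition 7.** *On every instance, Algorithm 1 returns $\mathcal O$. It runs `Dual` at most $3|P|$ times, where $P$ is the final set.*

*Proof.* Let $s$ be the least positive difference between the multipliers $v(x),v(x')$ of optima with opposite imbalances, or $1$ if there is none. During the bisection, $\delta(x^0)\ge0>\delta(x^1)$. If the two stability intervals do not cover $[0,1]$, then

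$$u^0\le v(x^0)<v(x^1)\le u^1,$$

so $u^1-u^0\ge s$. Thus `Dual` stops after $O(1+\ln n+\ln(1/s))$ calls.

For every multiplier, some returned solution is feasible. Each returned solution has value $h(\lambda,u)\ge D(\lambda)$ for some $u$. Hence $D_P(\lambda)=D(\lambda)$ from the moment $\lambda$ has been treated.

We always have $\mathcal O_P\subset\mathcal O$. If an iteration adds no solution, the chosen edge of $\mathcal O_P$ lies on $\langle\lambda,y\rangle=D(\lambda)$, so $\lambda$ is an edge direction of $\mathcal O$. There are therefore at most $|P|+N_{\rm edge}$ runs of `Dual`.

At termination, every edge inequality of $\mathcal O_P$ is valid for $\mathcal O$. So $\mathcal O_P=\mathcal O$, and Lemma 1(i) gives $N_{\rm edge}\le2|P|$. □

### 7.2. Expected number of calls

**Proposition 8.** *In the random model, $\mathbb E|P|=\tilde O(n)$, and Algorithm 1 makes $\tilde O(n)$ calls in expectation.*

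*Proof.* On a regular instance, line 3 never applies, by (5) and Lemma 4. The two returned solutions are optimal at multipliers at most $1/n$ apart. By Lemma 5, they differ in at most $k$ items. Their imbalances have opposite signs, so both are at most $9k$ in absolute value. Proposition 2 with $b=9k$ gives $\mathbb E|P|=\tilde O(n)$.

It remains to bound $s$ from below. Let $x,x'\in\Pi$ have opposite imbalances, and let $t$ be their common excess where their two excess functions meet. Then $\omega+(t,t)$ lies on the line through $Wx$ and $Wx'$, and

$$|v(x)-v(x')|=|t|\big(|\delta(x)|^{-1}+|\delta(x')|^{-1}\big)\ge|t|/(5n).$$

The set $\Pi$ does not depend on $\omega$. Hence $\Pr(s\le\varepsilon)\le Cn\varepsilon\,\mathbb E|\Pi|^2\le n^C\varepsilon$.

Thus $\ln(1/s)$ has polynomially bounded moments and is at most $L$ outside a negligible event. That event contributes $o(1)$ to the expected number of calls, by Hölder's inequality. Proposition 7 completes the proof. □

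*Proof of Theorems 1 and 2.* Propositions 3 to 6 give the estimates for $N_{\rm crit}$, $N_{\rm int}$ and $N_{\min}$. Propositions 1, 7 and 8 give the estimate for $N_{\rm edge}$, the correctness of Algorithm 1 and part 1 of Theorem 2.

For part 2, every CSUB of a regular instance costs $\tilde\Omega(n)$ calls, by Proposition 1. The three kinds of method compute at least $N_{\min}$, $N_{\rm int}$ and $N_{\rm crit}$ CSUBs respectively. Our lower bounds on these quantities count only regular instances, so the bounds can be multiplied. □

## 8. Conclusion and open questions

In the random model, passing from critical multipliers to 0M-M1 intervals reduces the count by a factor $\tilde\Theta(n)$. No initialization can bring the number of CSUBs below order $n^2$, up to logarithms, as long as every such interval is visited. The best possible choice of multipliers would save a further factor $\tilde\Theta(n^{5/4})$. Algorithm 1 avoids complete CSUBs and makes asymptotically fewer calls than even that choice.

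These statements are asymptotic, and the logarithmic factors in the proofs are large. They count calls, and we have not measured running times. They also require continuous data, so they do not apply to integer coefficients from a fixed range as $n$ grows. The exponents remain open for more objectives or constraints, and for distributions that treat the two constraints asymmetrically.

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The variables $p(\lambda)$ and $a(u)$ are independent. Their densities are trapezoidal, symmetric about $11/2$, at most $1$, and at least $\alpha$ on $[5/4,9]$.

(i) The first claim follows from the density bound. Given $(q,w_1,w_2)\in R$, the profit $c^2$ is uniform on $[1,10-q]$. We have $r(\theta)=c^2-(\mu a(u)-\lambda q)$, and the subtracted term lies in $[5/4,8]$. This gives the second claim.

(ii) The difference $r(\theta)-r(\theta')$ is a linear form in $(q,w_1,w_2)$ whose coefficient vector has norm $\Theta(\Delta)$. For small $\alpha$, its absolute value is at least $3\alpha\Delta$ on half of $R$. After possibly exchanging $\theta$ and $\theta'$, it is at least $3\alpha\Delta$ on a quarter of $R$. On that part, require $r(\theta)\in[\alpha\Delta,2\alpha\Delta]$ and apply (i).

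(iii) The Lipschitz property follows from (i) and (ii). Restricting to $a(u)\in[3,4]$ gives the rate of decrease. At $\mu=1/2$ we have $A\ge\frac{11}2\Pr(p(\lambda)>5)$, and at $\mu=2$ we have $A\le5\Pr(a(u)<5)$.

For $\lambda\in[1/4,3/4]$, the function $\Phi_\lambda(t)=\Pr(p(\lambda)>t)$ has Lipschitz first derivatives in $(\lambda,t)$. So $A=\mathbb E[a(u)\Phi_\lambda(\mu a(u))]$ is continuously differentiable there. Since $\Phi_\lambda=\Phi_{1-\lambda}$, we have $\partial_\lambda A=0$ at $\lambda=1/2$. By compactness, $\partial_\lambda A+\partial_\mu A/160\le-\alpha$ for $\lambda$ near $1/2$.

(iv) Let $\varphi_\lambda$ be the density of $p(\lambda)$, and put $\bar w=(w_1+w_2)/2$. Then $a(u)=\bar w+(u-\frac12)d$. Averaging over the exchange of $w_1$ and $w_2$ gives the identity with

$$\beta(\theta)=\frac\mu2\,\mathbb E\Big[d^2\int_{-1}^1\varphi_\lambda\big(\mu(\bar w+t(u-\tfrac12)d)\big)\,\mathrm dt\Big].$$

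The lower bound comes from weights in $[3,4]$. The other properties follow from those of $\varphi_\lambda$. □

*Proof of Lemma 3.* We use the relative Vapnik–Chervonenkis inequalities (see Boucheron et al., 2005, Theorem 5.1). For a class of sets of fixed VC dimension, they imply that, with probability at least $1-\varepsilon$, the number of sample points in every set $S$ of the class is

$$n\Pr(S)+O\big(\sqrt{n\Pr(S)\ln(n/\varepsilon)}+\ln(n/\varepsilon)\big).$$

Taking $\varepsilon=e^{-L}$ gives (R1) for the sampled instance. Within its cell, an item can cross a hyperplane only if it lies in a slab of width $O(1/n)$ around it. Such a slab contains $O(L)$ items. So (R1) holds throughout the cell, with a larger constant.

For (R2) we use a theorem of Lueker (1998), in the form of Theorem 1 of da Cunha et al. (2022). Let $\varepsilon<1/3$, and take at least $C\ln(1/\varepsilon)$ independent variables uniform on $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1,1]$ is within $\varepsilon$ of a subset sum.

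Fix a grid point $\theta$. Except with negligible probability, each of the two slabs $L^4/n\le\pm r(\theta)\le2L^4/n$ contains $\Theta(L^4)$ items. Condition on their index sets, and form $\Theta(L^4)$ disjoint pairs with one item from each slab. In either slab, $a(u)$ has conditional density at least $\alpha$ on $[3,4]$.

Exchanging the items of a pair in $x^\theta$ changes the weight by a variable with density at least $\alpha$ on $[-\frac12,\frac12]$. These variables are independent, and each is a mixture with a uniform component of constant probability. Except with negligible probability, we obtain $\Omega(L^4)$ independent variables uniform on $[-\frac12,\frac12]$.

Split them into $2L^2$ groups of size $\Omega(L^2)$, and apply Lueker's theorem, scaled by $1/2$, to each group with $\varepsilon=e^{-L}$. Except with negligible probability, every $|t|\le L^2$ is then within $2L^2e^{-L}$ of the weight change of some set of exchanges.

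Take a union bound over the $O(n^3)$ grid points. Passing to an arbitrary $\theta$ and to another instance of the cell changes each $a_j$ and $r_j$ by $O(1/n)$. The exchanged items keep the signs of their reduced profits. The weight error is $O(L^4/n)$ and the loss is $O(L^8/n)$, which proves (R2). □
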